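# Kriging Across Large Gaps: Why No Matérn Model Is Efficient and When the Confluent Hypergeometric Class Is

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under infill asymptotics the tail of a covariance function does not affect prediction, so that theory cannot explain why polynomially decaying covariances fill large gaps better than the Matérn class. We develop a theory of misspecified kriging in which the width of the gap grows, for random fields on $\mathbb R^d$, $d\ge2$, whose covariance decays like $|h|^{-2\alpha}$. For an arbitrary design, a series of effective sample sizes determines, up to constants, how much information crosses the gap. Our main theorem concerns every design for which this information does not vanish, with $d/2-\alpha$ not an integer. It shows that a Matérn mixture of bounded smoothness can be asymptotically efficient only if it reproduces the true power law at low frequencies, up to white noise. Hence no Matérn model of bounded smoothness is efficient, even when its parameters and its whole noise covariance matrix are tuned to the gap. Conversely, we characterize the separated designs on which the correct tail exponent is enough. On these designs, when informative, a Confluent Hypergeometric model is efficient if and only if its tail parameter is correct, whatever its smoothness, scale and nugget. For satellite tracks in the plane, the tail matters exactly when $\alpha<1/2$.

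## 1 Introduction

Kriging is nearly always carried out with a misspecified covariance, and infill asymptotics explain why this is often harmless. When observations become dense around the target, a working model with the correct high-frequency behavior is asymptotically optimal under mild conditions (Stein, 1988, 1999). Kirchner and Bolin (2022) give necessary and sufficient conditions. The Matérn spectral density, proportional to $(\kappa^2+|\omega|^2)^{-\nu-d/2}$, can match any algebraic decay at high frequencies. This is the main theoretical argument for the Matérn class.

Ma and Bhadra (2023) were motivated by a different situation. The OCO-2 satellite measures carbon dioxide along narrow tracks, and predictions are needed in the wide gaps between them. By mixing the Matérn covariance over its range, they obtained the Confluent Hypergeometric (CH) class
$$
C(h;\nu,\alpha,\beta,\sigma^2)=\frac{\sigma^2\Gamma(\nu+\alpha)}{\Gamma(\nu)\Gamma(\alpha)}\int_0^\infty u^{\alpha-1}(1+u)^{-\nu-\alpha}e^{-\nu|h|^2u/\beta^2}\,du, \tag{1}
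$$
which has smoothness $\nu$ and a tail of order $|h|^{-2\alpha}$. It predicted a withheld track markedly better than the Matérn class. Their prediction theorems, however, are infill results, under which the two classes are asymptotically equivalent. This leaves open when the tail helps, and whether a Matérn model with a well-chosen range could do as well.

We answer these questions by letting the gap grow. Theorem 1 measures the information that crosses the gap for an arbitrary design. Theorem 2, the main result, shows that the correct power law is necessary for efficiency whenever that information is not negligible. Theorem 3 says exactly when it is sufficient on separated designs. Theorem 4 verifies these conditions for tracks, lattices and fractal designs, and computes the limiting gain.

Long-memory prediction from the past of a time series is well developed (e.g., Inoue and Kasahara, 2006). In space, Bolin et al. (2025) describe the kriging predictor of an intrinsic field as the target moves away from a fixed set of observations. Capacities of power-law Gaussian fields, and their Riesz limits, are used in percolation theory by Muirhead and Severo (2022) and Chiarini et al. (2026). Muirhead (2023) notes that the maximal correlation between large distant balls need not decay. These works do not address the efficiency of a misspecified predictor across a gap, and we know of no earlier necessary condition for it. The proof of Theorem 2 applies powers of the Laplacian inside the gap and then continues analytically. That idea is borrowed from unique continuation theory, in particular the entanglement principle of Feizmohammadi and Lin (2024). Their theorem treats finitely many powers of the Laplacian and rapidly decaying functions, and does not apply here.

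Section 2 sets up the framework. Section 3 contains the general theorems, Section 4 applies them to tracks and lattices, and Section 5 discusses what remains open. All proofs are in the Supplementary Material that follows the references.

## 2 Large-Gap Asymptotics

Let $Z$ be a mean-zero, weakly stationary field on $\mathbb R^d$, $d\ge2$, with covariance $C(h)=\int e^{i\omega\cdot h}f(\omega)\,d\omega$. We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if also $b\lesssim a$. For $0<\alpha<d/2$, let $\gamma|\omega|^{2\alpha-d}$ be the spectral density of $|h|^{-2\alpha}$. We say that $C$ belongs to $\mathcal T_\alpha$, with *tail constant* $A>0$, if for some $\nu>0$:

- **(T1)** $f(\omega)\asymp|\omega|^{2\alpha-d}(1+|\omega|)^{-2\nu-2\alpha}$;
- **(T2)** $f(\omega)\sim A\gamma|\omega|^{2\alpha-d}$ as $\omega\to0$;
- **(T3)** $C$ is smooth outside a bounded set, and $\partial^j\{C(h)-A|h|^{-2\alpha}\}=o(|h|^{-2\alpha-|j|})$ as $|h|\to\infty$, for every multi-index $j$.

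The covariance (1) satisfies (T3) for every $\alpha>0$, with
$$
A=\frac{\sigma^2\beta^{2\alpha}\Gamma(\nu+\alpha)}{\nu^\alpha\Gamma(\nu)}. \tag{2}
$$
To see this, put $h=Rx$, replace $u$ by $u/R^2$, and use dominated convergence. Its spectral density is proportional to
$$
|\omega|^{2\alpha-d}\int_0^\infty u^{\alpha-1-d/2}(1+|\omega|^2u)^{-\nu-\alpha}e^{-\beta^2/(4\nu u)}\,du. \tag{3}
$$
Thus (T1) and (T2) also hold when $\alpha<d/2$. At the origin, (3) diverges logarithmically if $\alpha=d/2$ and has a finite positive limit if $\alpha>d/2$.

Let $R=R_n\to\infty$ be the radius of the gap. A *design* is any finite set $S_n\subset\{|y|\ge1\}$. The data are $Z(Ry)+\epsilon_y$ for $y\in S_n$. The errors have mean zero and variance $\tau^2\ge0$, and are uncorrelated with each other and with $Z$. No bound is placed on the size, spacing or diameter of the design.

Fix $0<\delta<1$ and let $T=\{|x|\le\delta\}$. A *target* is
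$$
Y_n(t)=\int Z(Rx)\,t(dx),
$$
where $t$ is a nonzero finite signed measure on $T$. Point masses give point prediction. If $t$ is a smooth probability density supported in $T$, we call the target a *regional average*.

Let $\hat Y_n(t)$ be the best linear predictor. A *working model* consists of a covariance $\tilde C_n$ and a positive semidefinite covariance matrix for the errors. Let $\tilde Y_n(t)$ be its simple kriging predictor. For point targets we write $\hat Z_n(Rx)$ and $\tilde Z_n(Rx)$. With all moments computed under the true model, define
$$
e_n(t)=\frac{E\{Y_n(t)-\tilde Y_n(t)\}^2}{E\{Y_n(t)-\hat Y_n(t)\}^2},\qquad 
\rho_n^2=\sup_t\frac{\operatorname{Var}\hat Y_n(t)}{\operatorname{Var}Y_n(t)}.
$$
The working models are *efficient* if $e_n(t)\to1$ for every regional average. They are *uniformly efficient* if $\sup_te_n(t)\to1$, the supremum being over all targets. These are Stein's criteria, transferred to the gap.

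The designs are *informative* if $\liminf\rho_n>0$. If instead $\rho_n\to0$, then the predictor $0$ is already uniformly efficient, and modeling the tail brings no gain by these criteria.

## 3 Theoretical Properties of Kriging Across a Gap

### 3.1 The Information That Crosses a Gap

For $l\ge0$, let $\Sigma_{n,l}$ be the covariance matrix of the observations with $2^{l-1}\le|y|\le2^{l+1}$. Put $N_{n,l}=\mathbf 1^\top\Sigma_{n,l}^{-1}\mathbf 1$, with $N_{n,l}=0$ if there are none. Up to a constant factor, this is their effective sample size for estimating a mean.

**Theorem 1.**

*(a) Let $C\in\mathcal T_\alpha$. For all large $R$, uniformly over designs and over $x\in T$,*
$$
\rho_n^2\;\asymp\;R^{2\alpha}\operatorname{Var}\hat Z_n(Rx)\;\asymp\;\mathcal I_n:=R^{-2\alpha}\sum_{l\ge0}2^{-4\alpha l}N_{n,l}.
$$

*(b) If $C$ is a CH covariance with $\alpha\ge d/2$, then $\rho_n\to0$ for every sequence of designs.*

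The series resembles Wiener's criterion in potential theory. On informative designs, kriging removes a fixed fraction of the variance of a regional average. It removes an amount of order $R^{-2\alpha}$ from the variance of a point value. By part (b), this cannot happen in the range $\alpha>d/2$ covered by the equivalence and estimation theorems of Ma and Bhadra (2023).

### 3.2 Necessity of the Correct Tail

For an integer $p>d/2$, let $\mathcal M_p$ be the class of nonzero covariances with spectral density
$$
\tilde f(\omega)=\int_{(0,\infty)}(\lambda+|\omega|^2)^{-p}\,\Lambda(d\lambda),\qquad \Lambda\ge0 .
$$
For $p'<p$, the function $(\kappa^2+|\omega|^2)^{-p'}$ has this form with $\Lambda(d\lambda)\propto(\lambda-\kappa^2)_+^{p-p'-1}d\lambda$. Hence $\mathcal M_p$ contains all Matérn and CH covariances of smoothness at most $p-d/2$, together with their sums and mixtures. For a radial function we also use the radius as its argument.

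**Theorem 2.** *Let $C\in\mathcal T_\alpha$ with $d/2-\alpha\notin\mathbb Z$, and let the designs be informative. Let $\tilde C_n\in\mathcal M_p$ have spectral densities $\tilde f_n$, and let the working error covariance matrices be arbitrary. If the working models are efficient, then every subsequence has a further subsequence along which*
$$
\frac{\tilde f_n(\xi/R)}{\tilde f_n(1/R)}\longrightarrow a|\xi|^{2\alpha-d}+1-a\qquad\text{for all }\xi\ne0, \tag{4}
$$
*for some $a\in(0,1]$.*

The constant $1-a$ is white noise, which acts like a nugget. Apart from this, the working spectrum must be proportional to the true one at the scale of the gap. The condition $d/2-\alpha\notin\mathbb Z$ always holds in the plane, and excludes only $\alpha=1/2$ when $d=3$.

**Corollary 1.** *Let $C$ be as in Theorem 2, and fix $J\ge1$, $\bar\nu>0$ and $\rho_*>0$. There are $c>0$ and $R_0$ with the following property. Let $R\ge R_0$, and let the design satisfy $\rho_n\ge\rho_*$. Let the working covariance be any sum of at most $J$ Matérn covariances of smoothness at most $\bar\nu$, used with any error covariance matrix. Then*
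$$
\sup_te_n(t)\ge1+c,\qquad 
\int_TE\{\tilde Z_n(Rx)-\hat Z_n(Rx)\}^2dx\ \ge\ c\int_T\operatorname{Var}\hat Z_n(Rx)\,dx .
$$

The second inequality says that point prediction loses a fixed share of the attainable gain.

**Remark 1.** The parameters in Corollary 1 may be chosen with full knowledge of the truth and the design. In particular, the ranges may be of order $R$ or much larger. The obstruction is a reciprocity law: under any working model, the covariance of the predictors of two targets is symmetric in the targets. We show that this symmetry is compatible with the true kriging weights only when (4) holds.

### 3.3 Sufficiency of the Correct Tail

Call the designs *separated* if $R|y-y'|\ge q_0$ for distinct $y,y'\in S_n$, with $q_0>0$ fixed. Let $w_{n,y}(x)$ be the weight of site $y$ in $\hat Z_n(Rx)$. Call the designs *diffuse* if
$$
R^{2\alpha}\sum_{y\in S_n}w_{n,y}(x)^2\to0\qquad\text{for every }x\in T .
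$$

**Theorem 3.** *Let $C\in\mathcal T_\alpha$ and let the designs be separated. The following are equivalent.*

*(i) The designs are diffuse.*

*(ii) Every fixed $\tilde C\in\mathcal T_\alpha$, with any fixed nugget $\tilde\tau^2\ge0$, is uniformly efficient.*

*(iii) The true covariance, with some fixed nugget $\tilde\tau^2\ne\tau^2$, is efficient.*

*When these hold, every model in (ii) satisfies $\sup_{x\in T}E\{\tilde Z_n(Rx)-\hat Z_n(Rx)\}^2=o(R^{-2\alpha})$. For a regional average, the ratio of its nominal to its actual mean squared error tends to the ratio $\tilde A/A$ of tail constants.*

**Corollary 2.** *Let $C$ be as in Theorem 2, and let the designs be informative, separated and diffuse. A CH model with fixed parameters and nugget is efficient if and only if its tail parameter equals $\alpha$. In that case it is uniformly efficient, and its mean squared errors for regional averages are asymptotically correct if and only if its constant (2) equals $A$.*

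**Remark 2.** Infill prediction is governed by $\nu$ and the microergodic parameter $\sigma^2\beta^{-2\nu}\Gamma(\nu+\alpha)/\Gamma(\alpha)$ (Ma and Bhadra, 2023). Prediction across a gap is governed by $\alpha$ and (2). Given $\nu$ and $\alpha$, the two constants are in one-to-one correspondence with $(\beta,\sigma^2)$. The four CH parameters thus match the four quantities that the two regimes require.

**Remark 3.** A fixed Matérn model also fails for uncertainty quantification. Its spectral density is bounded, so its nominal mean squared error for a regional average is $O(R^{-d})$. The actual error is at least of order $R^{-2\alpha}$, by (S.4) below. For Gaussian data, the coverage of its prediction intervals therefore tends to zero.

## 4 Application to Tracks and Lattices

Let $F\subset\{|y|\ge1\}$ be nonempty and closed, and write $\mathbb B(y,r)$ for a ball. We call $F$ *regular of dimension* $D$ if it is the support of a measure $\mu$ with $\mu\{\mathbb B(y,r)\}\asymp r^D$ for $y\in F$ and $0<r\le1$. The designs *accumulate on* $F$ if every compact set disjoint from $F$ misses $S_n$ for all large $n$. They *fill* $F$ if, in addition, there are measures $\mu_n\ge0$ on $S_n$ and a number $D'>2\alpha$ such that
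$$
\mu_n\to\mu\ \text{ vaguely},\qquad \mu_n\{\mathbb B(y,r)\}\lesssim r^{D'}\quad\text{for all }y\text{ and }1/R\le r\le1 .
$$
For observations at unit spacing along smooth tracks ($D=1$), or on a lattice in a smooth region ($D=d$), one takes $\mu_n$ to be $R^{-D}$ times counting measure.

Write $\mathcal E(v)=\iint|y-y'|^{-2\alpha}v(dy)v(dy')$ for the Riesz energy.

**Theorem 4.** *Let $C\in\mathcal T_\alpha$, and let the designs accumulate on a regular set $F$ of dimension $D$.*

*(a) If $D\le2\alpha$, then $\rho_n\to0$.*

*(b) If $2\alpha<D<2\alpha+2$ and the designs are separated and fill $F$, then they are informative and diffuse. Moreover, for every $t$,*
$$
\frac{\operatorname{Var}\hat Y_n(t)}{AR^{-2\alpha}}\longrightarrow\sup_v\Big\{2\iint|x-y|^{-2\alpha}t(dx)v(dy)-\mathcal E(v)\Big\}, \tag{5}
$$
*where $v$ ranges over compactly supported signed measures on $F$ with $\mathcal E(|v|)<\infty$.*

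The upper restriction on $D$ is vacuous for $D\le2$.

**Example 1.** Take the target $Z(0)$. Let $v^*$ be the image of $|y|^{-2\alpha}v(dy)$ under the inversion $y\mapsto y/|y|^2$. Then $\mathcal E(v^*)=\mathcal E(v)$, so in the plane the limit (5) is the Riesz capacity of the inverted set. The classical capacities of a disc and a circle (Landkof, 1972) give
$$
\frac{\operatorname{Var}\hat Z_n(0)}{AR^{-2\alpha}}\longrightarrow
\begin{cases}
\dfrac{\sin\pi\alpha}{\pi\alpha}, & \text{for a lattice filling the exterior of the gap},\ \alpha<1,\\[2mm]
\dfrac{\sqrt\pi\,\Gamma(1-\alpha)}{\Gamma(1/2-\alpha)}, & \text{for a track filling a line at distance }R,\ \alpha<1/2 .
\end{cases}
$$

**Example 2.** For tracks in the plane the threshold is $\alpha=1/2$. At or above it, the data are asymptotically uninformative about the middle of a gap, even with swaths of width $o(R)$. Below it, Corollaries 1 and 2 apply. Ma and Bhadra (2023) estimated $\alpha\approx0.38$ for the OCO-2 data, which lies in the range where the tail matters.

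**Example 3.** Informative designs need not be diffuse. Observe a lattice of spacing $R^{1-2\alpha/d}$ between radii $R$ and $2R$. It has of order $R^{2\alpha}$ sites and its sample mean has variance $O(R^{-2\alpha})$, so it is informative by Theorem 1. By the Cauchy–Schwarz inequality,
$$
1\lesssim R^{2\alpha}\operatorname{Var}\hat Z_n(0)\lesssim\sum_y|w_{n,y}(0)|\lesssim\Big\{R^{2\alpha}\sum_yw_{n,y}(0)^2\Big\}^{1/2}.
$$
On this design, therefore, the correct tail is not sufficient.

## 5 Concluding Remarks

The Matérn class suffices for interpolation because interpolation depends on high frequencies. Across an informative gap the roles of the two ends of the spectrum are reversed. The low-frequency power law is necessary, and on tracks and lattices it is also sufficient, while the smoothness is irrelevant. This gives a theoretical reason for models that control both ends, as the CH class does.

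Our results concern a known mean and nonrandom working models. Since Corollary 1 is uniform, it also covers parameters estimated from independent data. Estimation from the data used for prediction is not covered. The constant in Corollary 1 comes from a compactness argument and is not explicit. We also leave open the cases of integer $d/2-\alpha$ and of unbounded working smoothness in Theorem 2.

---

# Supplementary Material

## S.1 Ancillary Results

Let $C\in\mathcal T_\alpha$ and let $R$ be large. Put
$$
s=d/2-\alpha,\qquad k(x)=|x|^{-2\alpha},\qquad k_n(x)=A^{-1}R^{2\alpha}C(Rx).
$$
The spectral density $f_n$ of $k_n$ satisfies
$$
f_n(\xi)\asymp|\xi|^{-2s}(1+|\xi|/R)^{-2\nu-2\alpha},\qquad f_n(\xi)\to\gamma|\xi|^{-2s}. \tag{S.1}
$$
Fix an integer $M>\nu+d/2$, and let $\|\cdot\|_{-M}$ be the norm of the Sobolev space $H^{-M}$. For a finite signed measure $v$, put $\mathcal E_n(v)=\int|\hat v|^2f_n$.

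We identify a weight vector $w$ with the measure $\sum_yw_y\delta_y$, and define
$$
\ell_n(w)=R^{2\alpha}\sum_yw_y^2,\qquad \|w\|_n^2=w^\top K_nw=\mathcal E_n(w)+A^{-1}\tau^2\ell_n(w).
$$
Thus $AR^{-2\alpha}K_n$ is the covariance matrix of the data.

An *$r$-bump* is a function $\varphi$ supported in $\{|y|\le4r\}$ with $|\partial^j\varphi|\le r^{-|j|}$ for $|j|\le M$.

**Lemma 1.**

*(a) We have $\|v\|_{-M}^2\lesssim\mathcal E_n(v)$. For every $r$-bump with $r\ge1$, we have $\langle v,\varphi\rangle^2\lesssim r^{2\alpha}\mathcal E_n(v)$.*

*(b) If $\varphi_l$, $l\ge0$, are $2^l$-bumps whose supports have bounded overlap, then $\sum_l\|\varphi_lw\|_n^2\lesssim\|w\|_n^2$.*

*Proof.* Let $\|v\|_{(r)}^2=r^d\int|\hat v|^2(1+r^2|\xi|^2)^{-M}d\xi$. Up to a constant, this is the norm dual to $\psi\mapsto\|\psi(r\,\cdot)\|_{H^M}$. Put $a_n(r)=r^{-2\alpha}\min(1,Rr)^{2\nu+2\alpha}$. The function $r^da_n(r)$ is piecewise a power, with both exponents in $(0,2M)$. Fubini's theorem and (S.1) therefore give
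$$
\mathcal E_n(v)\asymp\int_0^\infty a_n(r)\|v\|_{(r)}^2\,\frac{dr}r .
$$
Since $\|v\|_{(r')}\asymp\|v\|_{(r)}$ for $r\le r'\le2r$, we obtain $\sum_{l\ge0}2^{-2\alpha l}\|v\|_{(2^l)}^2\lesssim\mathcal E_n(v)$. This implies (a).

For (b), fix $r$. The Leibniz rule and bounded overlap give
$$
\Big\|\sum_{2^l\ge r}(\varphi_l\psi_l)(r\,\cdot)\Big\|_{H^M}^2\lesssim\sum_l\|\psi_l(r\,\cdot)\|_{H^M}^2 .
$$
By duality, $\sum_{2^l\ge r}\|\varphi_lv\|_{(r)}^2\lesssim\|v\|_{(r)}^2$.

If $r>2^l$, then $\|(\varphi_l\psi)(2^l\cdot)\|_{H^M}\lesssim\|\psi(r\,\cdot)\|_{H^M}$. Indeed, since $M>d/2$, the right side controls both the supremum of $\psi(2^l\cdot)$ and the $L^2$ norm of its $M$th derivatives. Hence $\|\varphi_lv\|_{(r)}\lesssim\|v\|_{(2^l)}$ in this range.

Integrating the two bounds against $a_n(r)\,dr/r$ gives $\sum_l\mathcal E_n(\varphi_lv)\lesssim\mathcal E_n(v)$. The same inequality for $\ell_n$ is immediate. ∎

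Let $U=\{|y|>(1+\delta)/2\}$. Let $\mathcal X$ be the separable Banach space obtained by completing the restrictions to $U$ of functions in $C_c^\infty(\mathbb R^d)$ under the norm
$$
\|\varphi\|=\max_{|j|\le M}\sup_{y\in U}|y|^{3\alpha/2+|j|}|\partial^j\varphi(y)| .
$$
It contains every function that is smooth near $\bar U$ and has derivatives $O(|y|^{-2\alpha-|j|})$.

Fix a smooth dyadic partition of unity $(\chi_l)_{l\ge0}$ on $\{|y|\ge1\}$, with $\chi_l$ supported in $U\cap\{2^{l-1}\le|y|\le2^{l+1}\}$. Define
$$
W_n\varphi=K_n^{-1}(\varphi|_{S_n}),\qquad B_n(\varphi,\psi)=\langle W_n\varphi,\psi\rangle,\qquad B_n(\varphi)=B_n(\varphi,\varphi).
$$
Applying Lemma 1(a) to each $\chi_l\varphi$ and summing gives
$$
B_n(\varphi)=\|W_n\varphi\|_n^2=\sup_w\frac{\langle w,\varphi\rangle^2}{\|w\|_n^2}\lesssim\|\varphi\|^2 . \tag{S.2}
$$

Take a cutoff equal to one near $T$ and supported away from $\bar U$. Inserting it and using (T3), we get for $y\in U$ and each $j$
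$$
|\partial^j(k*t)(y)|\lesssim\frac{\|t\|_{-M}}{|y|^{2\alpha+|j|}},\qquad 
|\partial^j\{(k_n-k)*t\}(y)|\le o(1)\frac{\|t\|_{-M}}{|y|^{2\alpha+|j|}} . \tag{S.3}
$$

The optimal weights are $w_n(t)=W_n(k_n*t)$. In units of $AR^{-2\alpha}$, the variances of $Y_n(t)$ and $\hat Y_n(t)$ are $\mathcal E_n(t)$ and $B_n(k_n*t)$. Let $m_n(t)$ be their difference, and let $\tilde w_n(t)$ be the working weights. Then
$$
e_n(t)=1+\frac{\|\tilde w_n(t)-w_n(t)\|_n^2}{m_n(t)},\qquad \|t\|_{-M}^2\lesssim m_n(t)\le\mathcal E_n(t). \tag{S.4}
$$
The identity follows from orthogonality. For the lower bound, $m_n(t)\ge\mathcal E_n\{t-w_n(t)\}\gtrsim\|t-w_n(t)\|_{-M}^2$, and multiplication by the same cutoff removes $w_n(t)$. For smooth $t$, (S.1) gives $\mathcal E_n(t)\to\mathcal E(t)<\infty$.

The next lemma uses Ingham's classical argument for separated exponential sums. We take $M$ large enough for both covariances.

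**Lemma 2.** *Let the designs be separated. Let $\tilde K_n$ be defined like $K_n$, from $\tilde C\in\mathcal T_\alpha$, its tail constant $\tilde A$ and a nugget $\tilde\tau^2$. Then $\ell_n(w)\lesssim\|w\|_n^2\asymp w^\top\tilde K_nw$. For every $\varepsilon>0$ there is $c_\varepsilon$ such that*
$$
|v^\top(\tilde K_n-K_n)w|\le\varepsilon\|v\|_n\|w\|_n+c_\varepsilon\{\ell_n(v)\ell_n(w)\}^{1/2}.
$$

*Proof.* Let $P_w(\omega)=\sum_yw_ye^{-iR\omega\cdot y}$, so that $\mathcal E_n(w)=R^{2\alpha}\int|P_w|^2f/A$. Choose a smooth $\theta$ supported in $\{|h|<q_0\}$, with $\theta(0)=1$, $\hat\theta\ge0$, and $\hat\theta>0$ on the closed unit ball. Separation gives
$$
\int|P_w(\omega)|^2\hat\theta(\omega-\omega_0)\,d\omega=(2\pi)^d\sum_yw_y^2\qquad\text{for all }\omega_0 .
$$
Since $\hat\theta\lesssim f$, we get $\ell_n(w)\lesssim\mathcal E_n(w)$. Also, the integral of $|P_w|^2$ over any unit ball is $O(\sum_yw_y^2)$.

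By (T2), $|\tilde f/\tilde A-f/A|\le\varepsilon f/A$ near the origin. Elsewhere this difference is bounded, and by (T1) its suprema over unit cubes are summable. The Cauchy–Schwarz inequality on the two regions gives the stated bound, with the nuggets contributing to the second term. The equivalence of norms follows from this bound and from exchanging the two models. ∎

For distributions, put $\mathcal E(w)=\gamma\int|\hat w|^2|\xi|^{-2s}d\xi$. Let $\mathcal H_F$ be the Hilbert space of distributions of finite energy supported in $F$. The last lemma is a spectral synthesis statement of a known type (see Adams and Hedberg, 1996; Caetano et al., 2021). We prove the version that we need.

**Lemma 3.** *Let $F$ be regular of dimension $D$. If $D\le2\alpha$, then $\mathcal H_F=\{0\}$. If $2\alpha<D<2\alpha+2$, then the measures $g\mu$ with $g\in C_c(\mathbb R^d)$ are dense in $\mathcal H_F$.*

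*Proof.* For large $J$, take balls $Q_l$ of radius $3\cdot2^{-J}$ centered at a maximal $2^{-J}$-separated subset of $F$. They have bounded overlap and $\mu(Q_l)\asymp2^{-JD}$. For $0\le j\le J$, a cube of side $2^{-j}$ meets $O(2^{(J-j)D})$ of them. Let $\theta_J$ equal one near $F$, be supported in their union, and have $i$th derivatives $O(2^{Ji})$.

Suppose $D\le2\alpha$, and let $\psi\in C_c^\infty$. Interpolation between $L^2$ and $H^M$ gives $\|\theta_J\psi\|_{H^s}\lesssim2^{J(D/2-\alpha)}\le1$. Also $\theta_J\psi\to0$ in $L^2$, and hence weakly in $H^s$. Thus $\langle w,\psi\rangle=\langle w,\theta_J\psi\rangle\to0$ for every $w\in\mathcal H_F$.

Now suppose $\vartheta:=D/2-\alpha\in(0,1)$. The measures $g\mu$ then have finite energy. For distributions supported in a fixed ball, $\mathcal E(w)\asymp\|w\|_{H^{-s}}^2$. Hence multiplication by a cutoff $\chi\in C_c^\infty$ is bounded in energy, and by scaling the same bound holds for $\chi(\cdot/L)$. Letting $L\to\infty$ shows that compactly supported elements are weakly dense, and so dense, in $\mathcal H_F$.

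It is enough to approximate such an element $w$ in $H^{-s}$, since the approximants can then be multiplied by a fixed cutoff. By the Hahn–Banach theorem, we must show that $\langle w,u\rangle=0$ whenever $u\in H^s$ annihilates every $g\mu$.

Let $u=\sum_{j\ge0}u_j$ be a Littlewood–Paley decomposition. Put $u^J=\sum_{j\le J}u_j$ and $c_j=2^{js}\|u_j\|_2$, so that $c_j\to0$. The Plancherel–Pólya inequality for band-limited functions gives
$$
\sum_Q\sup_Q|\nabla^iu_j|^2\lesssim2^{j(d+2i)}\|u_j\|_2^2=2^{2j(\alpha+i)}c_j^2,
$$
where $Q$ ranges over dyadic cubes of side $2^{-j}$. Hence $\|u_j\|_{L^2(\mu)}\lesssim2^{-j\vartheta}c_j$. Thus $u^J$ converges in $L^2(\mu)$, and the limit is zero by the assumption on $u$. It follows that $\|u^J\|_{L^2(\mu)}=o(2^{-J\vartheta})$.

Put $a_i^2=\sum_l\sup_{Q_l}|\nabla^iu^J|^2$. For $i\ge1$, since $\vartheta<1$,
$$
a_i\lesssim2^{J(\alpha+i)}\sum_{j\le J}2^{-(J-j)(i-\vartheta)}c_j=o(2^{J(\alpha+i)}).
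$$
Comparing $u^J$ with its $\mu$-average on each ball gives
$$
a_0\lesssim2^{JD/2}\|u^J\|_{L^2(\mu)}+2^{-J}a_1=o(2^{J\alpha}).
$$
Therefore $\|\theta_Ju^J\|_{H^i}=o(2^{J(i-s)})$ for $i=0$ and $i=M$. By interpolation, $\theta_Ju^J\to0$ in $H^s$. We conclude that $\langle w,u\rangle=\lim\langle w,u^J\rangle=\lim\langle w,\theta_Ju^J\rangle=0$. ∎

## S.2 Technical Proofs

### S.2.1 Proof of Theorem 1

(a) Let $b_l=AR^{-2\alpha}N_{n,l}$. This is the maximum of $\langle w,1\rangle^2/\|w\|_n^2$ over weights carried by the $l$th annulus. Put $\varphi=k_n*t$. By the Cauchy–Schwarz inequality, (S.3) and Lemma 1(b),
$$
|\langle w,\varphi\rangle|\le\sum_lb_l^{1/2}\|\chi_l\varphi w\|_n
\lesssim\mathcal I_n^{1/2}\Big(\sum_l\|2^{2\alpha l}\chi_l\varphi w\|_n^2\Big)^{1/2}
\lesssim\mathcal I_n^{1/2}\|t\|_{-M}\|w\|_n .
$$
Thus $B_n(\varphi)\lesssim\mathcal I_n\|t\|_{-M}^2\lesssim\mathcal I_n\mathcal E_n(t)$, which gives both upper bounds.

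For the lower bounds, let $t$ be a probability measure, so that $\varphi\asymp|y|^{-2\alpha}$ on $U$. Choose weights $v_l$ on the $l$th annulus with $\langle v_l,1\rangle=\|v_l\|_n^2=b_l$, and put $w_l=2^{-4\alpha l}v_l/\varphi$. On the sites of that annulus, $2^{-2\alpha l}/\varphi$ agrees with a bounded multiple of a $2^l$-bump. Hence
$$
\langle w_l,\varphi\rangle=2^{-4\alpha l}b_l,\qquad\|w_l\|_n^2\lesssim2^{-4\alpha l}b_l .
$$
Let $l'\ge l+5$. For $|y|\le2^{l+2}$ and $2^{l'-2}\le|y'|\le2^{l'+2}$, the $i$th derivatives of $k_n(y-y')$ are $O(2^{-l'(2\alpha+i)})$. Applying Lemma 1(a) in each variable gives
$$
|w_l^\top K_nw_{l'}|\lesssim2^{-\alpha(l'-l)}\|w_l\|_n\|w_{l'}\|_n .
$$
Therefore $w=\sum_lw_l$ satisfies $\|w\|_n^2\lesssim\sum_l\|w_l\|_n^2\lesssim\mathcal I_n$, while $\langle w,\varphi\rangle=A\mathcal I_n$. So $B_n(\varphi)\gtrsim\mathcal I_n$. Taking $t$ to be a point mass, and then a fixed smooth density, proves (a).

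(b) The CH covariance is a mixture of Matérn covariances of smoothness $\nu$. Hence $f$ decreases radially and $|\omega|^{2\nu+d}f(\omega)$ increases. It follows that
$$
\operatorname{Var}\int Z(Ry)\,v(dy)\gtrsim R^{-d}f(1/R)\|v\|_{-M}^2 .
$$
The bounds (S.3) still hold, and $|y|^{-2\alpha}\in L^2(U)$. So the covariance of $Y_n(t)$ with the combination of data having weights $w$ is $O(R^{-2\alpha}\|t\|_{-M}\|w\|_{-M})$. Thus $\rho_n\lesssim R^{d-2\alpha}/f(1/R)$, which tends to zero by (3). ∎

### S.2.2 Proof of Theorem 2

We pass to subsequences without changing notation. Write $\phi^x(y)=\phi(y-x)$, and let $T^\circ$ be the interior of $T$. Put $r_0=(1-\delta)/4$, so that $|y-x|\ge2r_0$ and $|y-x|\asymp|y|$ for $x\in T$ and $y\in U$.

**Step 1: the limit of the designs.** By (S.2) and separability, we may assume that $B_n$ converges pointwise to a bounded, symmetric, positive semidefinite form $B$ on $\mathcal X$. Since the designs are informative, Theorem 1 gives $B(k)>0$.

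We claim that there is a point $y_0$ with $|y_0|\ge1$ such that
$$
\varphi\in\mathcal X,\quad\varphi(y_0)\ne0\quad\Longrightarrow\quad B(\varphi)>0 . \tag{S.5}
$$
Since $B\neq0$, a partition of unity yields a point $y_0$ such that every neighborhood of it supports some $\psi\in C_c^\infty$ with $B(\psi)>0$. Necessarily $|y_0|\ge1$. If $\varphi(y_0)\ne0$, take such a $\psi$ supported where $\varphi\ne0$. Lemma 1(b) with the multiplier $\psi/\varphi$, together with (S.2), gives $B_n(\psi)\lesssim B_n(\varphi)$. This proves (S.5).

By efficiency, (S.4) and linearity, $\|\tilde w_n(t)-w_n(t)\|_n\to0$ for every $t\in C_c^\infty(T^\circ)$. For such $t$, it follows that $\|\tilde w_n(t)\|_n$ is bounded and
$$
\langle\tilde w_n(t),\varphi_n\rangle\to B(k*t,\varphi)\qquad\text{whenever }\varphi_n\to\varphi\text{ in }\mathcal X . \tag{S.6}
$$

**Step 2: the limit of the working models.** Let $q_u(x)=(4\pi u)^{-d/2}e^{-|x|^2/(4u)}$ be the heat kernel, and define
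$$
\Phi_\lambda=\int_0^\infty e^{-\lambda u}q_u\,du,\qquad 
G_\lambda=(-\partial_\lambda)^{p-1}\Phi_\lambda=\int_0^\infty u^{p-1}e^{-\lambda u}q_u\,du .
$$
Then $\Phi_\lambda>0$, and $\Delta\Phi_\lambda=\lambda\Phi_\lambda$ away from the origin. Also $\hat G_\lambda=(p-1)!\,(\lambda+|\xi|^2)^{-p}$.

We have $|\partial^jq_u(x)|\lesssim u^{-(d+|j|)/2}e^{-7|x|^2/(32u)}$ and $\lambda u+|x|^2/(4u)\ge\sqrt\lambda|x|$. Together these give
$$
|\partial^jG_\lambda(x)|\lesssim|x|^{2p-d-|j|}e^{-3\sqrt\lambda|x|/4}\qquad(|j|\ge2p,\ \lambda\ge0), \tag{S.7}
$$
$$
|\partial^j\partial_\lambda^i\Phi_\lambda(x)|\lesssim\lambda^{-1-i}|x|^{-d-|j|}e^{-3\sqrt\lambda|x|/4}\qquad(\lambda>0). \tag{S.8}
$$
For (S.8) we also used $u^{i+1}e^{-\lambda u/4}\lesssim\lambda^{-1-i}$. At $\lambda=0$, we define $\partial^jG_0=\int u^{p-1}\partial^jq_u\,du$. For $|j|\ge2p$, the map $(\lambda,x)\mapsto(\partial^jG_\lambda)^x$ is then continuous from $[0,\infty)\times T$ to $\mathcal X$, with norm $O(e^{-3r_0\sqrt\lambda/2})$.

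Kriging weights do not change when the whole working model is multiplied by a constant. We may therefore write
$$
\tilde k_n(x):=\tilde C_n(Rx)=\int G_\lambda(x)\,\Lambda_n(d\lambda),\qquad\int e^{-r_0\sqrt\lambda}\,\Lambda_n(d\lambda)=1 .
$$
The function $g_n(\xi)=\int(\lambda+|\xi|^2)^{-p}\Lambda_n(d\lambda)$ is proportional to $\tilde f_n(\xi/R)$. Let $\tilde K_n$ be the working covariance matrix of the data, so that $\tilde w_n(t)=\tilde K_n^{-1}(\tilde k_n*t)|_{S_n}$.

Take $t=\Delta^pt_0$, where $t_0\in C_c^\infty(T^\circ)$ is a probability density. By (S.7) and the normalization, $\|\tilde k_n*t\|\lesssim1$. Moreover,
$$
\Delta^pk(x)=4^p\prod_{i=0}^{p-1}(\alpha+i)(i+1-s)\,|x|^{-2\alpha-2p},
$$
and the constant is nonzero because $s\notin\mathbb Z$. So $B(k*t)>0$ by (S.5). By density, there is a real Schwartz function $\varphi$, with $\hat\varphi$ supported in some ball $\{|\xi|\le L\}$, such that $B(k*t,\varphi)\ne0$.

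Writing $w=\tilde w_n(t)$, we obtain from (S.6) and (S.2), for large $n$,
$$
1\lesssim\langle w,\varphi\rangle^2\lesssim\int_{|\xi|\le L}|\hat w|^2
\lesssim\frac{w^\top\tilde K_nw}{g_n(L)}=\frac{\langle w,\tilde k_n*t\rangle}{g_n(L)}\lesssim\frac1{g_n(L)} .
$$
Thus the measures $(1+\lambda)^{-p}\Lambda_n(d\lambda)$ have bounded mass. We may assume that they converge weakly on $[0,\infty]$ to $(1+\lambda)^{-p}\Lambda(d\lambda)+a_0\delta_\infty$, where $\Lambda$ is a measure on $[0,\infty)$ and $a_0\ge0$. Then $\int e^{-r_0\sqrt\lambda}d\Lambda=1$, so $\Lambda\ne0$, and
$$
g_n(\xi)\to a_0+\int(\lambda+|\xi|^2)^{-p}\Lambda(d\lambda)\qquad(\xi\ne0). \tag{S.9}
$$
For $|j|\ge2p$, write $\partial^jk_\Lambda=\int\partial^jG_\lambda\,d\Lambda$. Only these derivatives are used, and $k_\Lambda$ itself need not exist. We have $(\partial^j\tilde k_n)^x\to(\partial^jk_\Lambda)^x$ in $\mathcal X$, uniformly in $x\in T$.

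The true limiting kernel has the same form. Indeed, $k$ is proportional to $\int u^{s-1}q_u\,du$, so $k=k_{\Lambda_0}$ with $\Lambda_0(d\lambda)=c\lambda^{p-s-1}d\lambda$ for some $c>0$. By (S.9), the theorem follows once we show that $\Lambda$ is a multiple of $\Lambda_0$.

**Step 3: reciprocity.** Since $\tilde K_n$ is symmetric, $\langle\tilde w_n(t),\tilde k_n*t'\rangle$ is symmetric in $t$ and $t'$. Take $t=\partial^it_0$ and $t'=\partial^jt_0'$ with $|i|,|j|\ge2p$. Apply (S.6), and then let $t_0$ and $t_0'$ approach point masses. This gives, for $x,x'\in T^\circ$,
$$
B\big((\partial^ik)^x,(\partial^jk_\Lambda)^{x'}\big)=B\big((\partial^ik_\Lambda)^x,(\partial^jk)^{x'}\big). \tag{S.10}
$$

**Step 4: identification up to a polynomial.** Fix $x\in T^\circ$. For a smooth function $h$, define the $\mathcal X$-valued integral
$$
L_\Lambda h=\int_{(0,\infty)}(-\partial_\lambda)^{p-1}\{h(\lambda)\Phi_\lambda^x\}\,\Lambda(d\lambda)
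$$
whenever it converges, and define $L_{\Lambda_0}$ likewise.

For $h=\lambda^m$ with $m\ge p+1$, the integrand is $(\Delta^mG_\lambda)^x$. By (S.8) it tends to zero as $\lambda\to0$, so an atom of $\Lambda$ at zero contributes nothing to $\Delta^mk_\Lambda$. Hence $L_\Lambda\lambda^m=(\Delta^mk_\Lambda)^x$. By (S.10), the identity
$$
B(L_{\Lambda_0}h,L_\Lambda h')=B(L_\Lambda h,L_{\Lambda_0}h') \tag{S.11}
$$
holds for any two such monomials $h$ and $h'$.

We extend (S.11) as in the classical proof of determinacy for the Stieltjes moment problem. Let $h_z(\lambda)=\lambda^{p+1}\cos(z\sqrt\lambda)$ for complex $z$. We have $|\partial_\lambda^i\cos(z\sqrt\lambda)|\lesssim|z|^{2i}e^{|\operatorname{Im}z|\sqrt\lambda}$. By (S.8), the integrand of $L_\Lambda h_z$ has norm at most a constant times
$$
(1+|z|)^{2p}(1+\lambda)^p\exp\{(|\operatorname{Im}z|-3r_0/2)\sqrt\lambda\}.
$$
So $z\mapsto L_\Lambda h_z$ is holomorphic on the strip $|\operatorname{Im}z|<r_0$, with values in the complexification of $\mathcal X$. It has polynomial growth on the real line. Its Taylor coefficients at zero are multiples of $L_\Lambda\lambda^m$ with $m\ge p+1$. The same holds for $\Lambda_0$. Hence (S.11) holds for $h=h_z$ and $h'=h_{z'}$, for all real $z,z'$.

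By Fourier cosine inversion in the variable $\sqrt\lambda$, every $h\in C_c^\infty(0,\infty)$ is an integral of the $h_z$ against a Schwartz function of $z$. Therefore (S.11) holds for all $h,h'\in C_c^\infty(0,\infty)$.

Let $\eta$ and $\eta_0$ be the distributional derivatives of order $p-1$ of $\Lambda$ and $\Lambda_0$ on $(0,\infty)$. Since $s\notin\mathbb Z$, $\eta_0$ is a nonzero multiple of $\lambda^{-s}$. The function $b(\lambda,\lambda')=B(\Phi_\lambda^x,\Phi_{\lambda'}^x)$ is smooth, and (S.11) says that
$$
b\cdot(\eta_0\otimes\eta-\eta\otimes\eta_0)=0\qquad\text{on }(0,\infty)^2 .
$$
By (S.5), $b$ is positive on the diagonal. Each $\lambda>0$ thus lies in an open interval $I$ with $\eta_0\otimes\eta=\eta\otimes\eta_0$ on $I\times I$. On $I$, this forces $\eta$ to be a constant multiple of $\eta_0$. By connectedness, $\eta=a_1\eta_0$ on $(0,\infty)$ for a single constant $a_1$.

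Consequently $\Lambda'=\Lambda-a_1\Lambda_0$ is the sum of a polynomial density of degree at most $p-2$ and an atom at zero.

**Step 5: the remainder vanishes.** The function $Q(u)=u^{p-1}\int e^{-\lambda u}\Lambda'(d\lambda)$ is a polynomial of degree at most $p-1$, and
$$
\partial^jk_{\Lambda'}=\int_0^\infty Q(u)\,\partial^jq_u\,du\qquad(|j|\ge2p).
$$
Since $\Delta q_u=\partial_uq_u$, integration by parts gives $\Delta^mk_{\Lambda'}=0$ away from the origin for $m\ge p$.

Put $\zeta=\partial_1^{2p}k_{\Lambda'}$, fix $x'\in T^\circ$, and let $\Theta=B(\cdot,\zeta^{x'})$. Identity (S.10) is linear in $\Lambda$ and trivial for $\Lambda_0$, so it holds for $\Lambda'$. Hence $\Theta$ annihilates $(\Delta^mk)^x$ for all $m\ge p+1$ and $x\in T^\circ$. By the extension argument of Step 4, it annihilates $L_{\Lambda_0}h$ for all $h\in C_c^\infty(0,\infty)$. As $\eta_0$ never vanishes,
$$
\Theta(\Phi_\lambda^x)=0\qquad(\lambda>0,\ x\in T^\circ).
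$$
The map $u\mapsto q_u^x$ is bounded and continuous in $\mathcal X$. Uniqueness of Laplace transforms gives $\Theta(q_u^x)=0$ for $u>0$ and $x\in T^\circ$.

Now $\Theta$ defines a tempered distribution, and its convolution with $q_u$ is real analytic. That convolution vanishes on $T^\circ$, and hence everywhere. Letting $u\to0$ gives $\Theta=0$ on Schwartz functions, and so on $\mathcal X$.

In particular, $B(\zeta^{x'})=0$. By (S.5), $\zeta(y_0-x')=0$ for every $x'\in T^\circ$. The function $\zeta$ is polyharmonic, and hence analytic, on the connected set $\mathbb R^d\setminus\{0\}$. It therefore vanishes there.

The tempered distribution $\int Q(u)\partial_1^{2p}q_u\,du$ is thus supported at the origin, so its Fourier transform is a polynomial. Writing $Q(u)=\sum_iQ_iu^i$, this transform is
$$
(-1)^p\,\xi_1^{2p}\sum_{i=0}^{p-1}i!\,Q_i\,|\xi|^{-2i-2}.
$$
The terms have different degrees of homogeneity, so each must be a polynomial. For $d\ge2$, however, $|\xi|^2$ does not divide $\xi_1^{2p}$. Hence $Q=0$ and $\Lambda'=0$.

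So $\Lambda=a_1\Lambda_0$, and $a_1>0$ because $\Lambda$ is positive and nonzero. By (S.9), $g_n(\xi)\to a_0+a_2|\xi|^{-2s}$ with $a_2>0$. Dividing by $g_n(1)$ gives (4). ∎

### S.2.3 Proof of Corollary 1

Suppose the claim is false. Then there are designs with $R\to\infty$ and $\rho_n\ge\rho_*$, and working models of the stated form, along which one of the two inequalities fails with $c\to0$.

If the first fails, the models are efficient. If the second fails, then (S.2) gives $\int_T\|\tilde w_n(\delta_x)-w_n(\delta_x)\|_n^2\,dx\to0$. The models are again efficient, by the Cauchy–Schwarz inequality and (S.4). In either case Theorem 2 applies, with any integer $p\ge\bar\nu+d/2$.

The left side of (4) is a convex combination of at most $J$ functions of the form
$$
\Big(\frac{\kappa^2+1}{\kappa^2+|\xi|^2}\Big)^{\nu+d/2}.
$$
Along a subsequence, the weights converge, each $\nu$ converges in $[0,\bar\nu]$, and each $\kappa$ converges in $[0,\infty]$. The limit is a constant plus $O(|\xi|^{-d})$ as $|\xi|\to\infty$. This contradicts (4). ∎

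### S.2.4 Proofs of Theorem 3 and Corollary 2

By Lemma 2 and (S.2), the seminorms $\varphi\mapsto\ell_n(W_n\varphi)^{1/2}$ are uniformly bounded on $\mathcal X$. Hence
$$
\mathcal X_0=\{\varphi\in\mathcal X:\ell_n(W_n\varphi)\to0\}
$$
is a closed subspace, and the convergence is uniform on its compact subsets. By (S.3), condition (i) says that $k^x\in\mathcal X_0$ for all $x\in T$.

*(i) implies (ii).* Let $w=W_n\varphi$ and $\tilde w=\tilde K_n^{-1}(\varphi|_{S_n})$. Then $\tilde K_n(\tilde w-w)=(K_n-\tilde K_n)w$. Pairing with $\tilde w-w$ and applying Lemma 2 gives
$$
\|\tilde w-w\|_n\lesssim\varepsilon\|\varphi\|+c_\varepsilon\ell_n(W_n\varphi)^{1/2}.
$$
The set $\{k*t:\|t\|_{-M}\le1\}$ lies in $\mathcal X_0$. It is relatively compact by (S.3) and the Arzelà–Ascoli theorem. So the left side tends to zero uniformly on this set. Using (S.2) and (S.3) for both models, we obtain
$$
\|\tilde w_n(t)-w_n(t)\|_n\le o(1)\,\|t\|_{-M}.
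$$
With (S.4), this proves uniform efficiency and the assertion about point prediction.

The nominal mean squared error is $\tilde AR^{-2\alpha}\{\tilde{\mathcal E}_n(t)-\langle\tilde w_n(t),\tilde k_n*t\rangle\}$, where $\tilde{\mathcal E}_n$ and $\tilde k_n$ are normalized by $\tilde A$. For smooth $t$, the expression in braces is $m_n(t)+o(1)$. The actual error is $AR^{-2\alpha}m_n(t)e_n(t)$, and $m_n(t)$ is bounded away from zero. The ratio therefore tends to $\tilde A/A$.

*(ii) implies (iii)* trivially.

*(iii) implies (i).* Here $\tilde K_n=K_n+cR^{2\alpha}I$ with $c\ne0$. For a regional average,
$$
c\,\ell_n\{w_n(t)\}=w_n(t)^\top\tilde K_n\{w_n(t)-\tilde w_n(t)\}\to0,
$$
by (S.4) and Lemma 2. So $k*t\in\mathcal X_0$. Letting $t$ approach point masses gives (i).

For Corollary 2, only the necessity of $\tilde\alpha=\alpha$ remains. By (3), the left side of (4) for a fixed CH model tends to $|\xi|^{\min(2\tilde\alpha-d,\,0)}$. This has the form required by Theorem 2 only if $\tilde\alpha=\alpha$. ∎

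### S.2.5 Proof of Theorem 4

Let $\varphi\in C_c^\infty(\mathbb R^d)$ and $w_n=W_n\varphi$. Choose a subsequence along which $B_n(\varphi)$ tends to its upper limit and $w_n$ converges to a distribution $w$. This is possible by (S.2), and $w$ is supported in $F$. For $\psi\in C_c^\infty$,
$$
\langle w_n,\psi\rangle^2\le(2\pi)^{-2d}\,B_n(\varphi)\int|\hat\psi|^2/f_n .
$$
By (S.1), dominated convergence and duality, $\mathcal E(w)\le\lim B_n(\varphi)=\langle w,\varphi\rangle$. Therefore
$$
\limsup B_n(\varphi)\le V(\varphi):=\sup_{v\in\mathcal H_F}\{2\langle v,\varphi\rangle-\mathcal E(v)\}. \tag{S.12}
$$

(a) By Lemma 3, $V(\varphi)=0$. By density, $B_n\to0$ pointwise on $\mathcal X$. Theorem 1 and (S.3) then give $\rho_n\to0$.

(b) Let $g\in C_c(\mathbb R^d)$ and $v_n=g\mu_n$. The atoms of $\mu_n$ have mass $O(R^{-D'})$, so $\ell_n(v_n)\lesssim R^{2\alpha-D'}\to0$. Since $|k_n(x)|\lesssim(|x|+1/R)^{-2\alpha}$, pairs of sites at distance at most $r$ contribute $O(r^{D'-2\alpha})$ to $\mathcal E_n(v_n)$, for $1/R\le r\le1$. Away from the origin, $k_n\to k$ uniformly. Hence $\|v_n\|_n^2\to\mathcal E(g\mu)$.

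Now use the identity
$$
0\le\|w_n-v_n\|_n^2=B_n(\varphi)-\{2\langle v_n,\varphi\rangle-\|v_n\|_n^2\}.
$$
By Lemma 3, $g$ can be chosen so that the limit of the expression in braces is arbitrarily close to $V(\varphi)$. With (S.12), this shows that $B_n(\varphi)\to V(\varphi)$. It also shows that $\limsup\|w_n-v_n\|_n$ can be made arbitrarily small. By Lemma 2,
$$
\ell_n(w_n)^{1/2}\lesssim\ell_n(v_n)^{1/2}+\|w_n-v_n\|_n,
$$
so $\ell_n(w_n)\to0$. Thus $\mathcal X_0=\mathcal X$, and the designs are diffuse.

By Lemma 3, the supremum defining $V$ may be restricted to the measures in (5). The seminorms $B_n^{1/2}$ are uniformly bounded on $\mathcal X$, so the convergence $B_n\to V$ extends from $C_c^\infty$ to all of $\mathcal X$. Taking $\varphi=k*t$ and using (S.3) proves (5).

Finally, $V(k)>0$, as one sees by taking a small multiple of a nonzero positive measure $g\mu$. The designs are therefore informative by Theorem 1. ∎
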